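\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pro}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\weak}{\stackrel{\rm D}{\to}}
\newcommand{\prob}{\stackrel{\rm P}{\to}}
\newcommand{\Or}{{\rm O}}
\newcommand{\oor}{{\rm o}}
\newcommand{\op}{{\rm o}_{\rm P}}
\newcommand{\HS}{{\rm HS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{The largest asymptotic size of the two-sample test\\ based on $\ep$-close observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counts of $\ep$-close pairs give a studentized estimator of the quadratic divergence between two densities. The resulting two-sample test is known to be asymptotically normal and consistent for densities in $L_3$. We determine how far these properties extend when the sample sizes are proportional, $\ep\to0$, $n^2\ep^d\to\infty$, and the variance is estimated with the same $\ep$. For every critical value $z>1$, the largest asymptotic null rejection probability over all densities is $\max_k P(\chi^2_k>k+z\sqrt{2k})$. Thus the nominal levels 5\%, 1\%, and 0.1\% become 7.10\%, 3.83\%, and 2.05\%. The main step is a sharp inequality: among centered Gaussian quadratic forms of unit variance, definite or not, the upper tail at any $z>1$ is maximized by a standardized chi-square variable. We also find the weakest rearrangement-invariant conditions on the densities. These are weak $L_2$ for the normal limit (when $\ep_{n+1}/\ep_n$ is bounded away from zero) and $L_2$ for consistency.
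\end{abstract}

\noindent \emph{AMS 2020 subject classification:} 62G10, 62G20, 60E15, 60F05

\section{Introduction}
Let $X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$ be independent random samples from distributions $\pro_X$ and $\pro_Y$ on $R^d$ with densities $p_X$ and $p_Y$. The hypothesis $H_0: p_X=p_Y$ a.e.\ can be tested by estimating the quadratic density power divergence (Basu et al., 1998)
\[
D_2:=\int_{R^d}(p_X(x)-p_Y(x))^2dx.
\]
Two observations are called $\ep$-close if their Euclidean distance is less than $\ep$. Write $Q_{2,0}$, $Q_{0,2}$, and $Q_{1,1}$ for the proportions of $\ep$-close pairs among the $\binom{n_1}{2}$ pairs in the first sample, the $\binom{n_2}{2}$ pairs in the second, and the $n_1n_2$ mixed pairs. Let $n:=n_1+n_2$. K\"allberg and Seleznjev (2012) estimate $D_2$ from these proportions and reject $H_0$ when the studentized estimate exceeds a normal quantile. If their variance estimator is computed with the same radius $\ep$, the test statistic is
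\begin{equation}\label{T}
T_n:=\frac{Q_{2,0}-2Q_{1,1}+Q_{0,2}}{\sqrt{2\left(Q_{2,0}/n_1^2+2Q_{1,1}/(n_1n_2)+Q_{0,2}/n_2^2\right)}},
\end{equation}
with $0/0:=0$. Their Proposition 5 gives the normal null limit and consistency for densities in $L_3(R^d)$. Their Remark 2 states without proof that $L_2(R^d)$ suffices if $n\ep^d\to\infty$, and calls this assumption minimal.

The statistic \eqref{T} makes sense without any integrability, and we study it for arbitrary densities. Our main result is that, for a critical value $z>1$, the largest possible asymptotic rejection probability under $H_0$ is exactly
\begin{equation}\label{S}
S(z):=\sup_{k\ge1}S_k(z),\qquad S_k(z):=P\big(\chi^2_k>k+z\sqrt{2k}\big).
\end{equation}
This exceeds the nominal level and is attained by a fixed density with compact support. We also show that the level and the power require different conditions. The normal limit extends beyond $L_2$, to weak $L_2$. Provided that $\ep$ does not decrease abruptly, every density outside weak $L_2$ has a rearrangement that attains \eqref{S} along a subsequence. Consistency, in contrast, stops exactly at $L_2$.

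Two-sample tests based on integrated squared differences are studied by Anderson et al.\ (1994) and Li (1996); the latter proves a normal limit for bounded continuous densities. Li and Yuan (2024) treat a studentized Gaussian-kernel statistic for square integrable densities, and Krishnamurthy et al.\ (2015) consider estimation of $D_2$ under smoothness conditions. General central limit theorems for such statistics are due to Hall (1984), Jammalamadaka and Janson (1986), and de Jong (1987). It is also known that quadratic statistics can be approximated by Gaussian quadratic forms when normality fails (Rotar', 1979, Bhattacharya et al., 2017, Huang et al., 2023). We obtain our approximation by Lindeberg replacement, as in Rotar' (1979) and Huang et al.\ (2023).

The main difficulty is to maximize a tail probability over Gaussian quadratic forms of given \emph{variance}. The indicator of a ball is not a positive definite kernel, so weights of both signs must be allowed. Sz\'ekely and Bakirov (2003) solve the corresponding problem for non-negative forms of given \emph{mean}. From them we take the plan of differentiating in the weights and reducing to two distinct weights. Under a variance constraint, Shen et al.\ (2022) use the centered $\chi^2_1$ law as an upper bound for non-negative forms at sufficiently small levels. Hallman (2024) proves comparison results, also for indefinite forms, in an implicitly defined tail region. We are not aware of an earlier solution on the whole range $z>1$. The range matters here, because $\chi^2_1$ is not extremal at the usual value $z=1.645$.

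We use the following notation. The open ball with center $x$ and radius $\ep$ is $B_\ep(x)$, and its volume is $b_\ep$. For a distribution $\pro$ on $R^d$ and independent $X,X'$ with this distribution, let
\[
q_\ep:=P(|X-X'|<\ep),\qquad m_\ep:=\sup_x\pro(B_\ep(x)).
\]
The variables $\xi_0,\xi_1,\ldots$ are independent standard normal, and $\Phi$ is their distribution function. The symbols $\weak$ and $\prob$ stand for convergence in law and in probability, and $C$ is a positive constant that may change from line to line. We regard $n_1$, $n_2$, and $\ep=\ep_n$ as functions of $n$. \emph{In all statements about $T_n$ we assume that}
\begin{equation}\label{A}
n_1/n\to\rho\in(0,1),\qquad \ep\to0,\qquad n^2\ep^d\to\infty\qquad\mbox{as } n\to\infty.
\end{equation}
We do not treat variance estimators with a second radius, data-driven radii, or the largest size at critical values $z\le1$.

Section \ref{sec:null} describes the null distribution of $T_n$ for an arbitrary density. Section \ref{sec:size} contains the inequality for quadratic forms and the largest size of the test. In Section \ref{sec:app}, we derive the minimal integrability conditions and critical values that are valid for all densities. The proofs are collected in Section \ref{sec:proofs}.

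\section{Null distribution of the statistic $T_n$}\label{sec:null}
Let $K_\ep$ be the integral operator on $L_2(\pro)$ with kernel $I(|x-y|<\ep)$, where $\pro$ is the common distribution under $H_0$. It is symmetric, and its eigenvalues $\gamma_{j,\ep}$ satisfy $\sum_j\gamma_{j,\ep}^2=q_\ep$. Define
\[
G_\ep:=\frac{1}{\sqrt{2q_\ep}}\sum_{j\ge1}\gamma_{j,\ep}(\xi_j^2-1).
\]

\begin{theorem}\label{th:null}
Let $H_0$ hold with an arbitrary density.
\begin{itemize}
\item[(i)] Then $\sup_{x}|P(T_n\le x)-P(G_\ep\le x)|\to0$ as $n\to\infty$.
\item[(ii)] We have $T_n\weak N(0,1)$ if and only if $m_{\ep_n}^2/q_{\ep_n}\to0$.
\end{itemize}
\end{theorem}

So normality fails exactly when, along a subsequence, one ball of radius $\ep$ accounts for a non-vanishing share of the expected number of close pairs.

\section{Largest asymptotic size of the test}\label{sec:size}
Denote by $\cG$ the class of random variables
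\begin{equation}\label{G}
G=s\xi_0+\frac12\sum_{j\ge1}\lambda_j(\xi_j^2-1),\qquad s\ge0,\quad \lambda_j\in R,\quad s^2+\frac12\sum_{j\ge1}\lambda_j^2=1.
\end{equation}
We call the $\lambda_j$ the \emph{weights} of $G$. In distribution, $\cG$ contains every centered Gaussian quadratic form of unit variance, and in particular $G_\ep$.

\begin{theorem}\label{th:ineq}
Let $z>1$.
\begin{itemize}
\item[(i)] Then $\max_{G\in\cG}P(G>z)=S(z)$, and $S(z)>1-\Phi(z)$.
\item[(ii)] The supremum in \eqref{S} is attained at some $k\le\max\{1,\,8z^2/(z^2-1)^2\}$.
\end{itemize}
\end{theorem}

In matrix terms, if $A\neq0$ is a real symmetric matrix of any order and $\xi$ is a standard normal vector, then
\[
P\Big(\xi'A\xi-{\rm tr}\,A>z\sqrt{2\,{\rm tr}\,A^2}\Big)\le S(z),\qquad z>1,
\]
with equality for an identity matrix of suitable order. The next theorem shows that the extremal laws do occur for the test.

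\begin{theorem}\label{th:size}
Let $H_0$ hold, let $z>1$, and let $D\subset R^d$ be a ball.
\begin{itemize}
\item[(i)] For every density on $R^d$, $\limsup_{n\to\infty}P(T_n>z)\le S(z)$.
\item[(ii)] For every $k\ge1$, there is a density supported in $D$, not depending on the sequence $\ep_n$, for which
\[
T_n\weak(\chi_k^2-k)/\sqrt{2k}\quad\mbox{as } n\to\infty.
\]
\item[(iii)] With the supremum taken over all distributions supported in $D$,
\[
\sup_{\pro}P(T_n>z)\to S(z)\quad\mbox{as } n\to\infty.
\]
\end{itemize}
\end{theorem}

\section{Applications}\label{sec:app}
\subsection{The minimal condition for the normal limit}
A density $\tilde p$ on $R^d$ is a \emph{rearrangement} of $p$ if the sets $\{\tilde p>t\}$ and $\{p>t\}$ have the same volume for all $t>0$. Integrability conditions such as $p\in L_r(R^d)$ do not distinguish between rearrangements. Let $p^*$ be the non-increasing rearrangement of $p$ on $(0,\infty)$, and put
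\[
F(v):=\int_0^vp^*(t)dt.
\]
Thus $F(v)$ is the largest probability of a set of volume $v$. The density belongs to weak $L_2$, written $p\in L_{2,\infty}(R^d)$, if $\sup_{v>0}F(v)^2/v<\infty$. Equivalently, the volume of $\{p>t\}$ is $\Or(t^{-2})$.

\begin{theorem}\label{th:level}
Let $p$ be a density on $R^d$.
\begin{itemize}
\item[(i)] If $p\in L_{2,\infty}(R^d)$ and $p_X=p_Y=p$, then $T_n\weak N(0,1)$ as $n\to\infty$.
\item[(ii)] If $p\notin L_{2,\infty}(R^d)$ and $\inf_n\ep_{n+1}/\ep_n>0$, then $p$ has a rearrangement $\tilde p$ such that, for $p_X=p_Y=\tilde p$,
\[
\limsup_{n\to\infty}P(T_n>z)=S(z)\quad\mbox{for all } z>1.
\]
\end{itemize}
\end{theorem}

For such radii there is no intermediate case. A rearrangement-invariant condition either guarantees the nominal level, or allows the same worst case as no condition at all.
\bigskip

\noindent\textbf{Example 1.} Let $p$ be the gamma density with shape $\theta$. The conditions $L_3$ and $L_2$ require $\theta>2/3$ and $\theta>1/2$, respectively. Theorem \ref{th:level}\textit{(i)} gives the normal limit for $\theta\ge1/2$, which includes $\chi^2_1$-distributed data. If $\theta<1/2$, then $m_\ep\ge\ep^\theta/C$, while
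\[
q_\ep\le P(X<3\ep)^2+2\ep\int_{2\ep}^\infty p(x)p(x/2)dx\le C\ep^{2\theta}.
\]
By Theorem \ref{th:null}\textit{(ii)}, the normal limit therefore holds if and only if $\theta\ge1/2$.

\subsection{The minimal condition for consistency}
Under the alternative, the negative eigenvalues of the ball kernel can drive the statistic in the wrong direction.

\begin{theorem}\label{th:power}
\leavevmode
\begin{itemize}
\item[(i)] If $p_X,p_Y\in L_2(R^d)$ and $D_2>0$, then $T_n\prob+\infty$ as $n\to\infty$.
\item[(ii)] Every density $p\notin L_2(R^d)$ has two rearrangements $p_X$ and $p_Y$ with disjoint supports such that $T_n\prob-\infty$ along a subsequence. Hence $\liminf_{n}P(T_n>z)=0$ for every $z$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 1.} \textit{(i)} For the statistic \eqref{T}, Theorems \ref{th:level} and \ref{th:power} confirm that $L_2$ suffices for the level and for consistency, as claimed in Remark 2 of K\"allberg and Seleznjev (2012). The restriction $n\ep^d\to\infty$ is not needed. The condition $L_2$ is minimal for consistency, but not for the level.
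\medskip

\noindent\textit{(ii)} The rearrangements constructed in these two theorems depend on the sequence $\ep_n$ and have unbounded support.

\subsection{Critical values valid for all densities}
Let $\chi^2_{1,a}$ be the upper $a$-quantile of $\chi_1^2$.

\begin{proposition}\label{prop}
\leavevmode
\begin{itemize}
\item[(i)] If $z\ge2$, then $S(z)=P(\chi^2_1>1+z\sqrt2)$.
\item[(ii)] Let $0<a\le0.05$. The smallest $z$ such that $\limsup_nP(T_n>z)\le a$ under $H_0$ for every density is $(\chi^2_{1,a}-1)/\sqrt2$.
\end{itemize}
\end{proposition}

\noindent\textbf{Example 2.} At $z=\Phi^{-1}(0.95)$, Theorem \ref{th:ineq}\textit{(ii)} leaves $k\le7$. The values of $S_1(z),\ldots,S_7(z)$ are approximately
\[
0.0682,\quad 0.07102,\quad 0.07098,\quad 0.0704,\quad 0.0697,\quad 0.0691,\quad 0.0684.
\]
Hence the largest asymptotic size of the nominal 5\% test is $S_2(z)=e^{-1-z}$. The table adds two smaller levels.
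\begin{center}
\begin{tabular}{ccccc}
\hline
nominal level & normal quantile & largest size & extremal $k$ & valid critical value\\
\hline
0.05 & 1.645 & 0.0710 & 2 & 2.009\\
0.01 & 2.326 & 0.0383 & 1 & 3.984\\
0.001 & 3.090 & 0.0205 & 1 & 6.949\\
\hline
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}
We begin with three lemmas. In the first two, the distributions need not have densities unless this is stated.

\begin{lemma}\label{l:basic}
\leavevmode
\begin{itemize}
\item[(i)] We have $q_\ep\le m_\ep\le C\sqrt{q_\ep}$ and $m_\ep/C\le\|K_\ep\|\le m_\ep$, where $C$ depends only on $d$.
\item[(ii)] If $\pro$ has density $p$, then $\liminf_{\ep\to0}q_\ep/b_\ep\ge\int p^2\in(0,\infty]$. For all $\pro$ supported in a fixed ball and all $\ep\le1$, we have $q_\ep\ge\ep^d/C$.
\item[(iii)] Let $\pro_X$ and $\pro_Y$ be allowed to vary with $n$, and let $q_\ep$ refer to $\pro=(\pro_X+\pro_Y)/2$. If $n^2q_\ep\to\infty$, then $Q=\Ex Q+\op(q_\ep)$ for each $Q\in\{Q_{2,0},Q_{1,1},Q_{0,2}\}$.
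\end{itemize}
\end{lemma}

\begin{proof}
\textit{(i)} A ball of radius $\ep$ is covered by a bounded number of balls of radius $\ep/2$. So some ball $B$ of radius $\ep/2$ has $\pro(B)\ge m_\ep/C$. Any two points of $B$ are $\ep$-close. This gives $q_\ep\ge\pro(B)^2$ and, on testing $K_\ep$ with the indicator of $B$, also $\|K_\ep\|\ge\pro(B)$. The bound $q_\ep\le m_\ep$ is clear, and $\|K_\ep\|\le m_\ep$ is Schur's test.

\textit{(ii)} For the first claim, apply the Lebesgue differentiation theorem and Fatou's lemma to $q_\ep/b_\ep=\int p(x)\pro(B_\ep(x))/b_\ep\,dx$. For the second, partition the ball into $\Or(\ep^{-d})$ sets of diameter less than $\ep$ and use the Cauchy--Schwarz inequality.

\textit{(iii)} Since $\pro_X,\pro_Y\le2\pro$, the indicator that a pair is close has variance at most $4q_\ep$. Two such indicators with one common observation have covariance at most $8m_\ep q_\ep$. By \textit{(i)},
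\[
\Var(Q)\le C\big(q_\ep^{3/2}/n+q_\ep/n^2\big)=\oor(q_\ep^2).\qedhere
\]
\end{proof}

For a symmetric Hilbert--Schmidt operator $L$ on $L_2(\pro)$, let $\cI(L)$ be its double Wiener--It\^o integral with respect to a fixed isonormal process. The map $\cI$ is linear, and $\Ex\,\cI(L)^2=2\|L\|_\HS^2$. If $L$ has eigenvalues $\gamma_l$, then $\cI(L)$ is distributed as $\sum_l\gamma_l(\xi_l^2-1)$. So we may take $G_\ep=\cI(K_\ep)/\sqrt{2q_\ep}$. Let $H_\ep$ be the operator with the doubly centered kernel
\[
h(x,y):=I(|x-y|<\ep)-\pro(B_\ep(x))-\pro(B_\ep(y))+q_\ep.
\]
Centering is an orthogonal projection, and $\Ex\,\pro(B_\ep(X))^2\le m_\ep q_\ep$. Therefore $|h|\le2$ and
\begin{equation}\label{h}
\|H_\ep\|_\HS^2\le q_\ep,\qquad \sup_x\Ex\,h(x,X)^2\le4m_\ep,\qquad \|K_\ep-H_\ep\|_\HS\le3\sqrt{m_\ep q_\ep}.
\end{equation}

\begin{lemma}\label{l:inv}
Let $\pro_X=\pro_Y=\pro$, where $\pro$ may vary with $n$, and let $n^2q_\ep\to\infty$. If $g$ is bounded and has three bounded derivatives, then
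\[
\Ex\,g(T_n)-\Ex\,g\big(\cI(H_\ep)/\sqrt{2q_\ep}\big)\to0.
\]
\end{lemma}

\begin{proof}
Write $q=q_\ep$ and $m=m_\ep$, and let $Z_1,\ldots,Z_n$ be the pooled sample. Put $e_i:=1/n_1$ on the first sample and $e_i:=-1/n_2$ on the second. Let $w_i:=e_i/(\sum_je_j^2)^{1/2}$, so that $w_i^2\le C/n$.

The numerator of \eqref{T} does not change when the indicator kernel is replaced by $h$. It then has the form $\sum_{i\ne j}c_{ij}h(Z_i,Z_j)$ with $c_{ij}=e_ie_j+\Or(n^{-3})$, and terms belonging to different unordered pairs are uncorrelated. By Lemma \ref{l:basic}\textit{(iii)}, the denominator equals $(1+\op(1))\sqrt{2q}\sum_je_j^2$. Hence $T_n-U_n\prob0$, where
\[
U_n:=(2q)^{-1/2}\sum_{i\ne j}w_iw_jh(Z_i,Z_j),\qquad \Ex U_n^2\le1.
\]

Let $\gamma_l$ be the non-zero eigenvalues of $H_\ep$. The corresponding orthonormal eigenfunctions $\psi_l$ have mean zero. For each $i$, let $\zeta_i=(\zeta_{il})_l$ be either $(\psi_l(Z_i))_l$ or a sequence of independent standard normal variables, with $\zeta_1,\ldots,\zeta_n$ independent. Put
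\[
[\zeta_i,\zeta_j]:=\sum_l\gamma_l\zeta_{il}\zeta_{jl}\quad(i\neq j),\qquad \tau_i^2:=\sum_l\gamma_l^2\zeta_{il}^2.
\]
The first series converges in mean square, and equals $h(Z_i,Z_j)$ if neither sequence is Gaussian. By \eqref{h} and $q\le m$, for all choices of the sequences,
\[
\Ex\tau_i^2\le q,\qquad \Ex\tau_i^4\le4mq,\qquad \Ex[\zeta_i,\zeta_j]^4\le12q.
\]
For the last bound, note that $[\zeta_i,\zeta_j]$ is conditionally $N(0,\tau_i^2)$ when $\zeta_j$ is Gaussian.

Now replace the sequences in $U_n$ by Gaussian ones, one at a time. The part of the sum that involves $\zeta_i$ is
\[
L_i:=2(2q)^{-1/2}w_i\sum_{j\ne i}w_j[\zeta_i,\zeta_j].
\]
Given the other sequences, its first two moments are the same for both choices of $\zeta_i$. Given $\zeta_i$, the variables $[\zeta_i,\zeta_j]$, $j\ne i$, are independent and centered, with variance $\tau_i^2$. Consequently,
\[
\Ex L_i^2\le C/n,\qquad \Ex L_i^4\le Cn^{-4}q^{-2}(n^2mq+nq).
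\]
By Taylor's formula, the Cauchy--Schwarz inequality, and $m\le C\sqrt q$, the $n$ replacements change $\Ex\,g(U_n)$ by at most
\[
Cn\max\Ex|L_i|^3\le C\big((n^2q)^{-1/2}+(n^2q)^{-1}\big)^{1/2}\to0.
\]
After the last replacement, the sum equals
\[
(2q)^{-1/2}\sum_l\gamma_l\Big(\Big(\sum_iw_i\zeta_{il}\Big)^2-1\Big)-(2q)^{-1/2}\sum_l\gamma_l\sum_iw_i^2(\zeta_{il}^2-1).
\]
The first term has the law of $\cI(H_\ep)/\sqrt{2q}$. The second is centered and has variance $\Or(1/n)$.
\end{proof}

The following compactness property is well known (see, e.g., Nourdin and Poly, 2012).

\begin{lemma}\label{l:comp}
Consider a sequence in $\cG$, with the weights of each member ordered by non-increasing modulus. Along a subsequence, every weight converges, and the distribution functions converge uniformly to that of the member of $\cG$ with the limiting weights. The coefficient $s$ of this member is at least the upper limit of the coefficients $s$ along the subsequence.
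\end{lemma}

\begin{proof}
We have $|\lambda_j|\le\sqrt{2/j}$, so a diagonal subsequence makes all weights converge. The claim about $s$ follows from Fatou's lemma. Further,
\[
\log\Ex e^{iuG}=-u^2/2+\sum_j\omega(u\lambda_j),\qquad \omega(y):=y^2/4-\big(\log(1-iy)+iy\big)/2,
\]
and $|\omega(y)|\le C|y|^3$. Dominated convergence gives convergence in law. It is uniform because the laws in $\cG$ have no atoms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:null}]
\textit{(i)} By \eqref{A} and Lemma \ref{l:basic}\textit{(ii)}, $n^2q_\ep\to\infty$. For a fixed density, $m_\ep\to0$, so \eqref{h} allows us to replace $H_\ep$ by $K_\ep$ in Lemma \ref{l:inv}. By Lemma \ref{l:comp}, every subsequence has a further subsequence along which $G_\ep$, and hence $T_n$, converges to a continuous law. This gives \textit{(i)}.

\textit{(ii)} The variable \eqref{G} has fourth cumulant $3\sum_j\lambda_j^4$, so it is normal only if all weights vanish. By \textit{(i)} and Lemma \ref{l:comp}, $T_n\weak N(0,1)$ if and only if the largest absolute weight of $G_\ep$ tends to zero. This weight is $\|K_\ep\|\sqrt{2/q_\ep}$, and Lemma \ref{l:basic}\textit{(i)} applies.
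\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ineq}]
Fix $z>1$. For $j\ge1$, the $j$th summand in \eqref{G} has variance $v_j:=\lambda_j^2/2$. For the normal summand we put $\lambda_0:=0$ and $v_0:=s^2$, so that $\sum_{j\ge0}v_j=1$.
\medskip

\noindent\emph{Step 1: transform identities.} Define
\[
\Lambda(t):=e^{s^2t^2/2}\prod_{j\ge1}e^{\lambda_jt/2}(1+\lambda_jt)^{-1/2},\qquad r_\lambda(t):=\frac{t}{1+\lambda t}.
\]
Thus $\Lambda$ is the analytic continuation of $\Ex e^{-tG}$, and $r_0(t)=t$. We call $G$ \emph{regular} in the following two cases.
\begin{itemize}
\item[(a)] Either $s>0$ or infinitely many weights are non-zero. Let $\Gamma$ be the imaginary axis, and let $\lambda$ range over $R$. On $\Gamma$, the function $\Lambda$ decays faster than any power, and $|r_\lambda(t)|\le|t|$.
\item[(b)] We have $s=0$, and the non-zero weights are positive and finite in number. Let $\Gamma$ consist of the two rays $\arg t=\pm3\pi/4$, and let $\lambda$ range over $[0,\infty)$. On $\Gamma$, the function $e^{zt}\Lambda(t)$ decays exponentially, and $|r_\lambda(t)|\le\sqrt2|t|$.
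\end{itemize}
With $\Gamma$ oriented upwards, put
\[
\langle g\rangle:=\frac1{2\pi i}\int_\Gamma g(t)e^{zt}\Lambda(t)dt,\qquad f:=\langle1\rangle,\qquad \phi(\lambda):=-\langle r_\lambda\rangle.
\]
The decay is locally uniform under the perturbations used below. This justifies the differentiations under the integral and the integration by parts, and shows that the real function $\phi$ is smooth.

By the inversion formula (and Jordan's lemma in case (b)), $f$ is the density of $G$ at $z$. Likewise $P(G\le z)=\langle1/t\rangle$, if $\Gamma$ is indented to the right of the origin. We have $f>0$. This is clear if $s>0$. Otherwise we shall use only non-negative weights, and then $G$ is the sum of a gamma variable and an independent variable with negative mean, so $f>0$ again.

Keep the sign of each weight fixed, and allow a zero weight to become positive. Then $\partial\log\Lambda/\partial v_j=tr_{\lambda_j}/2$ for all $j\ge0$, and so
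\begin{equation}\label{grad}
\frac{\partial}{\partial v_j}P(G>z)=\frac12\phi(\lambda_j).
\end{equation}
Since $r_\lambda-r_{\lambda'}=(\lambda'-\lambda)r_\lambda r_{\lambda'}$, we also have
\begin{equation}\label{dd}
\langle r_\lambda r_{\lambda'}\rangle=\phi[\lambda,\lambda']:=\frac{\phi(\lambda')-\phi(\lambda)}{\lambda'-\lambda},\qquad \langle r_\lambda^2\rangle=\phi[\lambda,\lambda]:=\phi'(\lambda).
\end{equation}
The logarithmic derivative of $e^{zt}\Lambda(t)$ is $z+\sum_{j\ge0}v_jr_{\lambda_j}$. Integration by parts therefore gives
\[
\Big\langle g'+zg+g\sum_{j\ge0}v_jr_{\lambda_j}\Big\rangle=0.
\]
The choice $g=1$ yields $zf=\sum_{j\ge0}v_j\phi(\lambda_j)$. The choice $g=r_\lambda$, for which $g'=(1-\lambda r_\lambda)^2$, yields
\begin{equation}\label{ode}
f+(2\lambda-z)\phi(\lambda)+\lambda^2\phi'(\lambda)+\sum_{j\ge0}v_j\phi[\lambda_j,\lambda]=0.
\end{equation}

We call $G$ \emph{stationary with value} $\kappa$ if $\phi(\lambda_j)=\kappa$ for every non-zero weight. In that case, put
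\[
c:=\kappa-\phi(0),\qquad \beta:=z\kappa-f,
\]
and call the solutions of $\phi(\lambda)=\kappa$ \emph{roots}. The identity for $g=1$ and \eqref{ode} at $\lambda=0$ become
\begin{equation}\label{zero}
\kappa=zf+s^2c,\qquad zc+\sum_{\lambda_j\ne0}\frac{cv_j}{\lambda_j}+s^2\phi'(0)=\beta.
\end{equation}
Let $\lambda\ne0$ be any root, and suppose that it occurs $k_\lambda\ge0$ times among the weights. Divided differences between distinct roots vanish, so \eqref{ode} gives
\begin{equation}\label{root}
(1+k_\lambda/2)\lambda^2\phi'(\lambda)=\beta-2\kappa\lambda-s^2c/\lambda.
\end{equation}

\noindent\emph{Step 2: regular maximizers.} For $0\le\delta<1$, let $\cG_\delta$ be the part of $\cG$ with $s\ge\delta$. By Lemma \ref{l:comp}, $P(G>z)$ attains its maximum on $\cG_\delta$. Let $G$ be a maximizer. If $\delta=0$, assume in addition that its weights are non-negative. Then $G$ is regular.

Call a summand \emph{free} if its weight is non-zero, or if it is the normal summand and $s>\delta$. At least one summand is free. Variance can be moved from a free summand to any other free summand, or to a new summand with positive weight. By \eqref{grad}, $\phi(\lambda_j)$ has a common value $\kappa$ for all free summands, and $\phi(0)\le\kappa$. Thus $G$ is stationary with $c\ge0$, and \eqref{zero} gives
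\begin{equation}\label{pos}
\kappa\ge zf>0,\qquad \beta\ge(z^2-1)f>0.
\end{equation}

Suppose that $c=0$. Then $s^2\phi'(0)=\beta$ by \eqref{zero}, so $s>0$ and $\phi'(0)>0$. Move a small variance $v$ from a free summand to a new one, whose weight is $\sqrt{2v}$. The function $\phi$ changes uniformly by $\Or(v)$, and the weight of the free summand changes by $\Or(v)$. By \eqref{grad}, along this path
\[
2\frac{d}{dv}P(G>z)=\phi(\sqrt{2v})-\kappa+\Or(v)=\sqrt{2v}\,\phi'(0)+\Or(v).
\]
This is positive for small $v>0$, which contradicts maximality.

Hence $c>0$. So the normal summand is not free, that is, $s=\delta$. Moreover, the roots do not accumulate at zero, so only finitely many weights are non-zero.
\medskip

\noindent\emph{Step 3: removal of negative weights.} Let $\delta>0$, and suppose that there is a negative root. Since $\phi(0)<\kappa$, there is a largest one, and $\phi'\le0$ at that point. But \eqref{root} and \eqref{pos} give $\phi'>0$ at every negative root. Thus a maximizer on $\cG_\delta$ has no negative weights.

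If $G\in\cG$ and $\xi$ is an independent standard normal variable, then the law of $\sqrt{1-\delta^2}G+\delta\xi$ belongs to $\cG_\delta$. So the maximum on $\cG_\delta$ tends to the maximum on $\cG$ as $\delta\to0$. By Lemma \ref{l:comp}, there is a maximizer on $\cG$ with non-negative weights.

From now on, $G$ is any such maximizer. By Step 2 with $\delta=0$, it is of type (b). In particular, $\xi_0$ is not a maximizer, so the maximum exceeds $1-\Phi(z)$.
\medskip

\noindent\emph{Step 4: at most two distinct weights.} For any stationary variable of type (b), we have $\kappa=zf$ and $\beta=(z^2-1)f$. At a positive root, \eqref{root} then reads
\begin{equation}\label{root2}
(1+k_\lambda/2)\lambda\phi'(\lambda)=\beta\Big(\frac1\lambda-\frac1{\lambda_*}\Big),\qquad \lambda_*:=\frac{z^2-1}{2z}.
\end{equation}
So $\phi'>0$ at all roots in $(0,\lambda_*)$, and $\phi'<0$ at all roots in $(\lambda_*,\infty)$. Each of these intervals therefore contains at most one root.

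If $\lambda_*$ is a root, then $\phi'(\lambda_*)=0$, and differentiation of \eqref{ode} at $\lambda_*$ gives
\[
(1+k_{\lambda_*}/4)\lambda_*^2\phi''(\lambda_*)=-2\kappa<0.
\]
Hence $\phi<\kappa$ in a punctured neighborhood of $\lambda_*$. The nearest positive root on the left would have $\phi'\le0$, and the nearest root on the right would have $\phi'\ge0$. Both are impossible, so in this case $\lambda_*$ is the only positive root.

Next, suppose that a non-zero weight $\lambda$ of the maximizer occurs at least twice. Move a small variance between two such summands, so that their weights become $\lambda_-<\lambda_+$. By \eqref{grad}, the tail probability changes at the rate $(\lambda_+-\lambda_-)(\phi'(\lambda)+\oor(1))/2$. Maximality forces $\phi'(\lambda)\le0$. By \eqref{root2},
\begin{equation}\label{rep}
\mbox{every repeated non-zero weight is at least }\lambda_*.
\end{equation}
We conclude that the non-zero weights of $G$ consist of $k\ge1$ equal weights and, possibly, one smaller weight.
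\medskip

\noindent\emph{Step 5: removal of the smaller weight.} Suppose that the smaller weight is present. Put $a_1:=1/2$, $a_2:=k/2$, and $A:=a_1+a_2$. For $0<w\le\bar w:=1/(k+1)$, let
\[
w_1:=w,\qquad w_2:=1-w,\qquad \ell_i:=\sqrt{w_i/a_i},\qquad u_i:=1/\ell_i,\qquad \mu:=w_1u_1+w_2u_2.
\]
Consider the member of $\cG$ with $s=0$, one weight $\ell_1$, and $k$ weights $\ell_2$. Let $\Pi(w)$ be its tail probability at $z$; the notation of Step 1 now refers to this variable. We have $\ell_1\le\ell_2$, with equality only at $\bar w$. By assumption, $\Pi$ attains its maximum at some $w_0\in(0,\bar w)$.

From \eqref{grad}, $2\Pi'(w)=\langle r_{\ell_2}-r_{\ell_1}\rangle$. A second differentiation gives
\begin{equation}\label{second}
4\Pi''(w)=-\big\langle t(r_{\ell_1}-r_{\ell_2})^2\big\rangle+\sum_{i=1}^2\frac{\ell_i}{w_i}\phi'(\ell_i).
\end{equation}
Let $w<\bar w$ be any critical point of $\Pi$. The variable is then stationary, and \eqref{zero} gives $c=\beta/(z+\mu)$. Since $tr_{\ell_i}=u_i(t-r_{\ell_i})$, formula \eqref{dd} yields
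\[
\langle tr_{\ell_i}r_{\ell_j}\rangle=cu_iu_j-I(i=j)u_i\phi'(\ell_i).
\]
Insert this in \eqref{second}, note that $u_i+\ell_i/w_i=(1+a_i)\ell_i/w_i$, and use \eqref{root2}. We obtain
\[
\frac{4\Pi''(w)}{\beta}=-\frac{(u_1-u_2)^2}{z+\mu}+\sum_{i=1}^2\frac{u_i-1/\lambda_*}{w_i}.
\]
Now $w_1w_2(u_1-u_2)^2=A-\mu^2$ and $w_2u_1+w_1u_2=u_1+u_2-\mu$. Hence $4w_1w_2\Pi''(w)=\beta\,\Theta(w)$, where
\[
\Theta(w):=u_1+u_2-z-\frac1{\lambda_*}-\frac{A-z^2}{z+\mu}.
\]
The endpoint $\bar w$ is always critical. There, by \eqref{second} and \eqref{root2}, $\Pi''$ has the sign of $u_1-1/\lambda_*$. This equals $\Theta(\bar w)$, because $u_1=u_2=\mu=\sqrt A$. So $\Pi''$ has the sign of $\Theta$ at every critical point in $(0,\bar w]$.

The function $\Theta$ is strictly decreasing on $(0,\bar w]$. Indeed,
\[
2\Theta'(w)=-\Big(\frac{u_1}{w_1}-\frac{u_2}{w_2}\Big)+\frac{A-z^2}{(z+\mu)^2}\,(u_1-u_2).
\]
For $w<\bar w$, we have $u_1>u_2$ and $w_1\le1/2\le w_2$, so the first bracket is at least $2(u_1-u_2)$. Also $\mu^2\ge u_2^2\ge a_2\ge A/2$, so $(A-z^2)/(z+\mu)^2<2$. Thus $\Theta'(w)<0$.

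Since $w_0$ is a maximum, $\Theta(w_0)\le0$, and therefore $\Theta<0$ on $(w_0,\bar w]$. In particular $\Pi''(\bar w)<0$, so $\Pi(w)<\Pi(\bar w)\le\Pi(w_0)$ for $w$ slightly below $\bar w$. The minimum of $\Pi$ on $[w_0,\bar w]$ is then attained at an interior point. There $\Pi'=0$ and $\Pi''\ge0$, which contradicts $\Theta<0$.

Hence $G$ has $k$ equal weights $\sqrt{2/k}$, and its law is that of $(\chi^2_k-k)/\sqrt{2k}$. All these laws belong to $\cG$, so \textit{(i)} follows. If $k\ge2$, then \eqref{rep} gives $k\le2/\lambda_*^2$, which is \textit{(ii)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
\textit{(i)} Consider any sequence of null distributions with $n^2q_\ep\to\infty$. By \eqref{h}, $\cI(H_\ep)/\sqrt{2q_\ep}$ has the law of $\sigma G$ with $0\le\sigma\le1$ and $G\in\cG$. Let $1<z'<z$. Apply Lemma \ref{l:inv} with a smooth $g$ lying between the indicators of $(z,\infty)$ and $(z',\infty)$. By Theorem \ref{th:ineq}\textit{(i)},
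\[
\limsup_{n\to\infty}P(T_n>z)\le S(z').
\]
By Theorem \ref{th:ineq}\textit{(ii)}, $S$ is locally a maximum of finitely many continuous functions, so we may let $z'\uparrow z$. In view of Lemma \ref{l:basic}\textit{(ii)}, this proves \textit{(i)} and the upper bound in \textit{(iii)}.

\textit{(ii)} We first note a criterion. Suppose that, along a sequence of radii, there are $k$ disjoint balls of radius at most $\ep/2$, each of probability $\nu=\nu(\ep)$, such that
\begin{equation}\label{clump}
q_\ep=(1+\oor(1))k\nu^2.
\end{equation}
Let $L$ be the operator whose kernel is the indicator that both points lie in the same one of these balls. Its non-zero spectrum is $\nu$ with multiplicity $k$, and $\|K_\ep-L\|_\HS^2=q_\ep-k\nu^2=\oor(q_\ep)$. Hence $G_\ep\weak(\chi^2_k-k)/\sqrt{2k}$. By Theorem \ref{th:null}\textit{(i)}, $T_n$ has the same limit along this sequence.

Now let
\[
p_0(x):=\frac{I(|x|<1/e)}{d\,b_1|x|^d\log^2|x|}.
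\]
Under $p_0$, we have $P(|X|<r)=1/\log(1/r)$ for $r\le1/e$. Put $l:=\log(1/\ep)$, and consider the event $\{|X-X'|<\ep,\ |X|\ge\ep/2\}$. Its part with $|X'|<2\sqrt\ep$ has probability at most
\[
P(|X'|<2\sqrt\ep)\,b_\ep\sup_{\ep/2\le|x|\le3\sqrt\ep}p_0(x)=\Or(l^{-3}).
\]
On the remaining part $|X|\ge\sqrt\ep$, so that part has probability $\Or(\ep^{d/2})$. By symmetry,
\[
q_\ep=P(|X|<\ep/2)^2+\Or(l^{-3}),\qquad P(|X|<\ep/2)\sim1/l.
\]
Therefore the equal mixture of $k$ translates of $p_0$ with separated supports satisfies \eqref{clump} as $\ep\to0$. This property is preserved by scaling and translation, so the support can be placed in $D$.

\textit{(iii)} For the lower bound, use \textit{(ii)} with a $k$ that attains \eqref{S}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:level}]
\textit{(i)} We have $m_\ep\le F(b_\ep)$. If $p\in L_2(R^d)$, then $m_\ep^2/b_\ep\le\int_0^{b_\ep}p^*(t)^2dt\to0$, while $\liminf q_\ep/b_\ep>0$. If $p\in L_{2,\infty}(R^d)\setminus L_2(R^d)$, then $m_\ep^2/b_\ep$ is bounded, while $q_\ep/b_\ep\to\infty$ by Lemma \ref{l:basic}\textit{(ii)}. In both cases Theorem \ref{th:null}\textit{(ii)} applies.

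\textit{(ii)} We build rearrangements as follows. To \emph{spread an interval $(t,t')$ over $N$ balls} means to take $N$ balls of volume $(t'-t)/N$ and to put the function
\[
x\mapsto p^*(t+Nb_1|x-x_0|^d)
\]
on each of them, $x_0$ being its center. Each ball receives mass $(F(t')-F(t))/N$. If the intervals partition $(0,\infty)$ up to a null set and all balls are disjoint, the result is a rearrangement of $p$. In this proof, the balls are placed at mutual distances greater than 1.

Since $F\le1$ and $p\notin L_{2,\infty}(R^d)$, the ratio $F(v)^2/v$ is unbounded as $v\to0$. Fix $k$, and for small $v$ take the last $n$ with $kb_{\ep_n/2}\ge v$. The condition on $\ep_{n+1}/\ep_n$ gives $b_{\ep_n}\le Cv$. As $F$ is non-decreasing,
\begin{equation}\label{unb}
\limsup_{n\to\infty}F(kb_{\ep_n/2})^2/b_{\ep_n}=\infty.
\end{equation}

Let $k_1,k_2,\ldots$ contain every positive integer infinitely often. Put $t_0:=1$, and spread each interval $(i,i+1)$, $i\ge1$, over one ball. At stage $j\ge1$, use \eqref{unb} to choose $n(j)$, larger than at the previous stages, so that $\ep=\ep_{n(j)}<1$ and $\tau_j:=k_jb_{\ep/2}$ satisfy
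\[
\tau_j<t_{j-1}/2,\qquad F(\tau_j)^2\ge jk_j^2\big(1+p^*(t_{j-1})\big)b_\ep.
\]
Choose $t_j\in(0,\tau_j)$ with $F(t_j)\le F(\tau_j)/(2jk_j)$. Spread $(\tau_j,t_{j-1})$ over at least $1/b_\ep$ balls, and spread $(t_j,\tau_j)$ over $k_j$ balls. Since $t_j\to0$, this defines a rearrangement $\tilde p$.

The last $k_j$ balls have radius less than $\ep/2$ and common mass $\nu_j\ge F(\tau_j)/(2k_j)$. At $\ep=\ep_{n(j)}$, the remaining balls contribute to $q_\ep$ as follows. Those placed before stage $j$ give at most $p^*(t_{j-1})b_\ep$. The other balls of stage $j$ give at most $b_\ep$. Those of later stages give at most $F(t_j)^2$. Hence
\[
0\le q_\ep-k_j\nu_j^2\le5\nu_j^2/j.
\]
So \eqref{clump} holds along the stages with $k_j=k$, and there $P(T_n>z)\to S_k(z)$. As $k$ is arbitrary, Theorem \ref{th:size}\textit{(i)} gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
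\textit{(i)} The averages of an $L_2$ function over $\ep$-balls converge to it in $L_2$. By Lemma \ref{l:basic}\textit{(iii)}, it follows that $Q_{i,j}/b_\ep\prob\int p_X^ip_Y^j$ for $i+j=2$. Hence $T_n/(n\sqrt{b_\ep})$ converges in probability to a positive constant, and $n\sqrt{b_\ep}\to\infty$.

\textit{(ii)} Since $\int_t^\infty p^*(u)^2du\le p^*(t)$, we have $\int_0^tp^*(u)^2du=\infty$ for every $t>0$. Cut $(0,t)$ into intervals $\Delta$ of equal length $\delta$, and put $\nu_\Delta:=\int_\Delta p^*$. Fatou's lemma, applied to the step function with values $\nu_\Delta/\delta$, gives
\begin{equation}\label{fatou}
\delta^{-1}\sum_\Delta\nu_\Delta^2\to\infty\quad\mbox{as }\delta\to0.
\end{equation}

Put $t_0:=1$. At stage $j\ge1$, take $\ep=\ep_{n(j)}<1$, and cut $(0,t_{j-1})$ into intervals of equal length $\delta\in[b_{\ep/8}/2,b_{\ep/8}]$. By \eqref{fatou}, we can choose $n(j)$, larger than at the previous stages, so that
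\[
\Sigma_j:=\sum_\Delta\nu_\Delta^2>j\big(1+p^*(t_{j-1})\big)b_\ep.
\]
Replace the first interval $(0,\delta)$ by $(t_j,\delta)$ and redefine $\Sigma_j$ accordingly. Here $t_j>0$ is taken so small that the inequality persists and $F(t_j)^2\le b_\ep$.

Fix a unit vector $e$, and assign a site $x_\Delta\in R^d$ to each interval $\Delta$ of stage $j$. For $p_X$, spread $\Delta$ over two balls with centers $x_\Delta\pm\frac34\ep e$. For $p_Y$, spread it over one ball with center $x_\Delta$. Finally, spread each interval $(i,i+1)$, $i\ge1$, over one ball for $p_X$ and over one ball at another site for $p_Y$. Choose the sites so that balls at different sites are at distance greater than 1. Then $p_X$ and $p_Y$ are rearrangements of $p$ with disjoint supports.

Let $\ep=\ep_{n(j)}$. The three balls at a site of stage $j$ have radii at most $\ep/8$. So all pairs of their points are $\ep$-close, except those with one point in each outer ball. The site therefore contributes $\nu_\Delta^2/2$ to $\Ex Q_{2,0}$, and $\nu_\Delta^2$ to each of $\Ex Q_{1,1}$ and $\Ex Q_{0,2}$. The sites not belonging to stage $j$ contribute at most $p^*(t_{j-1})b_\ep+F(t_j)^2\le\Sigma_j/j$ to each expectation. Since $n^2\Sigma_j\ge n^2b_\ep\to\infty$ along $n=n(j)$, Lemma \ref{l:basic}\textit{(iii)} gives
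\[
(Q_{2,0},Q_{1,1},Q_{0,2})/\Sigma_j\prob(1/2,\,1,\,1).
\]
As $1/2-2+1<0$, the ratio $T_n/(n\sqrt{\Sigma_j})$ converges in probability to a negative constant. Hence $T_{n(j)}\prob-\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
\textit{(i)} For $z\ge2$, we have $8z^2/(z^2-1)^2\le32/9$, so only $k\le3$ needs to be considered. The tails are explicit:
\[
P(\chi_1^2>x^2)=2(1-\Phi(x)),\qquad P(\chi_3^2>x^2)=2(1-\Phi(x))+2x\Phi'(x),\qquad x>0,
\]
and $S_2(z)=e^{-1-z}$. Evaluation gives
\[
S_1(2)\approx0.0504,\qquad S_2(2)\approx0.0498,\qquad S_3(2)\approx0.0481.
\]
The hazard rates $-S_k'/S_k$ at $z=2$ are approximately $0.84$, $1$, and $1.10$, respectively. The hazard rate of $\chi^2_k$ is decreasing for $k=1$, constant for $k=2$, and increasing for $k=3$. Hence $S_1>S_2>S_3$ on $[2,\infty)$.

\textit{(ii)} For $a\le0.05$, the stated value exceeds 2. It is therefore valid by \textit{(i)} and Theorem \ref{th:size}\textit{(i)}. Every smaller value fails for the density of Theorem \ref{th:size}\textit{(ii)} with $k=1$.
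\end{proof}

\bigskip
\noindent{\large\textbf{References}}
{\small
\begin{list}{}{\leftmargin=0.2in \itemindent=-0.2in \itemsep=1pt}

\item Anderson, N.H., Hall, P., Titterington, D.M., 1994, Two-sample test statistics for measuring discrepancies between two multivariate probability density functions using kernel-based density estimates, J.\ Multivariate Anal.\ 50, 41--54.

\item Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C., 1998, Robust and efficient estimation by minimising a density power divergence, Biometrika 85, 549--559.

\item Bhattacharya, B.B., Diaconis, P., Mukherjee, S., 2017, Universal limit theorems in graph coloring problems with connections to extremal combinatorics, Ann.\ Appl.\ Probab.\ 27, 337--394.

\item de Jong, P., 1987, A central limit theorem for generalized quadratic forms, Probab.\ Theory Related Fields 75, 261--277.

\item Hall, P., 1984, Central limit theorem for integrated square error of multivariate nonparametric density estimators, J.\ Multivariate Anal.\ 14, 1--16.

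\item Hallman, E., 2024, Extremal bounds for Gaussian trace estimation, arXiv preprint.

\item Huang, K.H., Liu, X., Duncan, A.B., Gandy, A., 2023, A high-dimensional convergence theorem for $U$-statistics with applications to kernel-based testing, Proc.\ 36th Conference on Learning Theory, PMLR 195.

\item Jammalamadaka, S.R., Janson, S., 1986, Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances, Ann.\ Probab.\ 14, 1347--1358.

\item K\"allberg, D., Seleznjev, O., 2012, Estimation of entropy-type integral functionals, arXiv:1209.2544.

\item Krishnamurthy, A., Kandasamy, K., P\'oczos, B., Wasserman, L., 2015, On estimating $L_2^2$ divergence, Proc.\ AISTATS, arXiv:1410.8372.

\item Li, Q., 1996, Nonparametric testing of closeness between two unknown distribution functions, Econometric Rev.\ 15, 261--274.

\item Li, T., Yuan, M., 2024, On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives, J.\ Mach.\ Learn.\ Res.\ 25.

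\item Nourdin, I., Poly, G., 2012, Convergence in law in the second Wiener/Wigner chaos, Electron.\ Commun.\ Probab.\ 17, no.\ 36.

\item Rotar', V.I., 1979, Limit theorems for polylinear forms, J.\ Multivariate Anal.\ 9, 511--530.

\item Shen, C., Panda, S., Vogelstein, J.T., 2022, The chi-square test of distance correlation, J.\ Comput.\ Graph.\ Statist.\ 31, 254--262.

\item Sz\'ekely, G.J., Bakirov, N.K., 2003, Extremal probabilities for Gaussian quadratic forms, Probab.\ Theory Related Fields 126, 184--202.

\end{list}}

\end{document}
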